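# On Information Theoretic Fairness With Exponentially Small Point-Wise Statistical Parity: A Determinant Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holds $n$ independent records $X^n$ and releases a representation $Y$ that should be informative about a task $T^n$. Every outcome $y$ must satisfy $\chi^2(P_{S^n|y};P_{S^n})\le\epsilon^2$, where $S^n$ is a sensitive attribute. Zamani, Özgür and Skoglund showed that for small $\epsilon$ the utility is governed by the largest singular value of a matrix $W$. We ask how fast $\epsilon=e^{-nE}$ may decay if the utility is to grow linearly in $n$.

The answer involves the matrix logarithm $G=\frac12\log(WW^{\mathsf T})$. For every source, the utility is bounded uniformly in $n$ once $E$ exceeds the largest Rayleigh quotient of $G$ over a cone of nonnegative vectors. For symmetric sources, the critical exponent is the logarithm of the *geometric mean* of the singular values of $W$ if and only if $G$ has no positive off-diagonal entry. If $G$ has such an entry, a randomized nonlinear design does strictly better, and we give a condition under which it is optimal. For additive noise over finite fields in the first case, we also find the utility at and just above the threshold, up to an additive constant.

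## I. Introduction

In the model of [1], an agent sees data $X$ but neither the task $T$ nor the sensitive attribute $S$. It designs a representation $Y$ under a point-wise $\chi^2$ parity constraint and a rate constraint. When $P_{S|X}$ is invertible, perfect parity gives no utility. For small $\epsilon$, the design of [1] has utility about $\frac12\epsilon^2\sigma_{\max}^2$, where $\sigma_{\max}>1$ is the largest singular value of a matrix $W$.

For $n$ records the matrix becomes $W^{\otimes n}$. Perfect parity still gives nothing, but the local expression $\frac12\epsilon^2\sigma_{\max}^{2n}$ can be large even when $\epsilon$ is exponentially small. This suggests our question: *at what exponent of $\epsilon$ does a fair representation stop carrying a positive amount of information per record?*

Extrapolating the local expression gives $\log\sigma_{\max}$. This overlooks that posteriors are nonnegative, a constraint that is inactive locally and decisive here.

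**Prior works on fairness and privacy mechanism design:** The local approach to point-wise constraints is developed in [1], [2], and more recently in [3], [4]. These works treat a fixed source with a small leakage budget. Calmon et al. [5] observed that the smallest principal inertia component decays exponentially with the number of records, which improves the ratio of leakage to utility. Decomposing a prior into vertices of a polytope is the method of [6] for perfect privacy. Yu and Tan [7] found the Rényi exponents of i.i.d. random codes for channel resolvability. Pathegama and Barg [8] study optimal codes for Rényi secrecy over $q$-ary symmetric and erasure channels.

**Prior works on codes and limited independence:** Our converse extends the averaging argument of Plotkin [9] and the Bierbrauer–Friedman bound for orthogonal arrays [10], [11]. For randomized response over a finite field, the threshold is essentially a consequence of these bounds and the Gilbert–Varshamov bound, and we do not claim that case as new. Quadratic forms over nonnegative vectors also appear in the generalized Plotkin bound of [12]. The vertex count in Theorem 2 follows [6], [13]. Removing the low-degree part of a density while keeping it nonnegative is studied in [14], with a loss exponential in the degree. Our construction has to avoid such a loss.

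**Contributions:** We prove a non-asymptotic converse (Theorem 1) and a lower bound (Theorem 2) for general sources. For symmetric sources we give a nonlinear design (Theorem 3). The main result, Theorem 4, characterizes when the critical exponent equals
$$E_{\det}=\frac1{2|\mathcal T|}\log\det(WW^{\mathsf T}),$$
and finds the exponent in further cases where it does not. Proposition 1 describes the critical window. We do not determine the exponent for every source; Section V says what remains open.

## II. System Model and Problem Formulation

Logarithms are natural. Let $(S_i,X_i,T_i)$, $i\le n$, be i.i.d. on finite alphabets, with marginals of full support. As in [1], $P_{S|X}$ is invertible. We also assume that $P_{T|X}$ has rank $d=|\mathcal T|\ge2$.

A representation is a channel $P_{Y|X^n}$ with a finite output alphabet, so that $(S^n,T^n)-X^n-Y$. With $\chi^2(Q;P)=\sum(Q-P)^2/P$, the problem of [1] for $n$ records is
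$$g_n(\epsilon,r)=\sup\big\{I(T^n;Y):\ \chi^2(P_{S^n|y};P_{S^n})\le\epsilon^2\ \ \forall y,\ \ I(X^n;Y)\le r\big\}.$$
Write $g_n(\epsilon)=g_n(\epsilon,\infty)$. The *critical exponent* is
$$E^*=\sup\Big\{E\ge0:\ \liminf_{n\to\infty}\tfrac1n\,g_n(e^{-nE})>0\Big\},$$
with $E^*=0$ if this set is empty.

Let $[v]$ denote the diagonal matrix with diagonal $v$. The two matrices of [1] are
$$W=W^{T;Y}=[\sqrt{P_T}]^{-1}P_{T|X}P_{S|X}^{-1}[\sqrt{P_S}],\qquad W^{X;Y}=[\sqrt{P_X}]^{-1}P_{S|X}^{-1}[\sqrt{P_S}].$$
Define
$$G=\tfrac12\log(WW^{\mathsf T}),\qquad G_n=\sum_{i=1}^n I^{\otimes(i-1)}\otimes G\otimes I^{\otimes(n-i)}.$$
Since $W\sqrt{P_S}=\sqrt{P_T}$ and $W^{\mathsf T}\sqrt{P_T}=\sqrt{P_S}$, we have $G\sqrt{P_T}=0$. The largest eigenvalue of $G$ is $\log\sigma_{\max}$, and the mean eigenvalue is $E_{\det}$. We also need
$$E_+=\max_{0\ne v\in\mathcal C}\frac{v^{\mathsf T}Gv}{v^{\mathsf T}v},\qquad \mathcal C=\big\{[\sqrt{P_T}]^{-1}P_{T|X}\,q:\ q\ge0\big\}.$$
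Note that $E_+\ge0$. If $T$ is a function of $X$, then $\mathcal C$ is the nonnegative orthant.

A representation can be described by its densities $f_y=P_{X^n|y}/P_{X^n}$. Any nonnegative functions $f_y$ of mean one with $\sum_yP_Y(y)f_y=1$ define a representation, through $P(y|x^n)=P_Y(y)f_y(x^n)$.

Let $B_S$ and $B_T$ be the conditional expectations from $L^2(P_X)$ to $L^2(P_S)$ and $L^2(P_T)$, and put $A=B_S^*B_S$. In orthonormal coordinates, $W^{X;Y}=B_S^{-1}$ and $W=B_TB_S^{-1}$. Moreover,
$$\chi^2(P_{S^n|y};P_{S^n})=\langle f_y-1,\,A^{\otimes n}(f_y-1)\rangle. \tag{1}$$
Means and $L^2$ norms of functions are taken under the source distribution, and $|\cdot|$ is the Euclidean norm.

We call a source *symmetric* if the following hold.

1. $T$ is a function of $X$, and $A$ maps functions of $T$ to functions of $T$.
2. $P_T$ is uniform, and $G$ commutes with a group $\Gamma$ of permutations acting transitively on $\mathcal T$.

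For example, $X$ may be uniform on a finite abelian group, $S$ may be $X$ plus independent noise, and $T$ may be $X$ or its class modulo a subgroup.

## III. Main Results

We first bound $E^*$ from both sides for general sources. We then turn to symmetric sources, where exact answers are possible.

**Theorem 1.** *Suppose that $Y$ satisfies the parity constraint, and let $\chi=\chi^2(P_{T^n|y};P_{T^n})$ for some $y$. Then*
$$\chi\log(\chi/\epsilon^2)\le 2nE_+(1+\chi). \tag{2}$$
*Consequently, for all $E>E_+$ and all $n$ and $r$,*
$$g_n(e^{-nE},r)\le\log\max\Big\{2,\ \frac{E}{E-E_+}\Big\}.$$
*In particular, $E^*\le E_+$.*

*Proof.* We may assume $\chi>0$. Put
$$v=[\sqrt{P_{T^n}}]^{-1}P_{T^n|y},\qquad w=v-\sqrt{P_{T^n}},\qquad L=[\sqrt{P_{S^n}}]^{-1}(P_{S^n|y}-P_{S^n}).$$
Then $|w|^2=\chi$, $|v|^2=1+\chi$, $|L|\le\epsilon$ and $w=W^{\otimes n}L$. The rows of $e^{-G}W$ are orthonormal, so $|e^{-G_n}w|\le\epsilon$. Jensen's inequality for the spectral measure of $w$ gives
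$$\epsilon^2\ge w^{\mathsf T}e^{-2G_n}w\ge\chi\exp\big(-2\,w^{\mathsf T}G_nw/\chi\big).$$

Since $G_n\sqrt{P_{T^n}}=0$, we have $w^{\mathsf T}G_nw=v^{\mathsf T}G_nv$. Fix a coordinate $i$ and the values $t_{\ne i}$ of the others. The resulting slice of $v$ lies in $\mathcal C$, with $q(x)$ proportional to $P(X_i=x,T_{\ne i}=t_{\ne i}\mid y)$. Summing over slices and over $i$ gives $v^{\mathsf T}G_nv\le nE_+|v|^2$. This proves (2).

If $\epsilon=e^{-nE}$ and $\chi\ge1$, then (2) gives $E\chi\le E_+(1+\chi)$, that is, $1+\chi\le E/(E-E_+)$. The bound on $g_n$ follows from $D(P_{T^n|y}\|P_{T^n})\le\log(1+\chi)$. ∎

For the lower bound, let $\beta_1,\dots,\beta_{|\mathcal X|}\ge1$ be the singular values of $W^{X;Y}$, and define
$$\Lambda(h)=\min\Big\{\sum_i\nu_i\log\beta_i:\ \nu\text{ a probability vector},\ H(\nu)\ge h\Big\}.$$

**Theorem 2.** *If $0<R<H(X)$ and $0\le E<\Lambda(H(X)-R)-R/2$, then*
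$$\liminf_{n\to\infty}\tfrac1n\,g_n(e^{-nE},nR)\ge R-H(X|T).$$

*Proof.* Choose $\lambda$ with $E+R/2<\lambda<\Lambda(H(X)-R)$. Let $V$ be the span of the eigenfunctions of $A^{\otimes n}$ with eigenvalue at least $e^{-2n\lambda}$. It contains the constants. The eigenvalues of $A$ are $\beta_i^{-2}$, so counting types gives $\dim V\le e^{n(H(X)-R-2\delta)}$ for some $\delta>0$ and all large $n$.

Let $M=e^{nR}$, and consider the polytope
$$\{f:\ 0\le f\le M,\ \ f-1\perp V\}.$$
It contains the function $1$. Write $1$ as a convex combination of vertices $f_y$; this defines $Y$. By (1), the leakage of each $y$ is at most $Me^{-2n\lambda}\le e^{-2nE}$. Also, $I(X^n;Y)\le\log M$.

A vertex has at most $\dim V$ coordinates strictly between $0$ and $M$. Hence
$$P\big(f_Y(X^n)<M\big)\le P\big(P_{X^n}(X^n)>e^{-n(H(X)-\delta)}\big)+M\,e^{-n(H(X)-\delta)}\dim V\to0 .$$
Using $f\log f\ge-1/e$, we get $I(X^n;Y)\ge(1-o(1))nR$. Finally, $I(T^n;Y)\ge I(X^n;Y)-nH(X|T)$. ∎

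**Remark 1.** If $T=X$ is uniform, Pinsker's inequality gives $\Lambda(\log d-R)\ge E_{\det}-O(\sqrt R)$. So for $0\le E<E_{\det}$, the utility per record is asymptotically at least a constant times $(E_{\det}-E)^2$. No symmetry is needed for this.

For the rest of this section the source is symmetric. Since $P_T$ is uniform, $G$ acts directly on functions of $T$. It annihilates the constants, and by transitivity every diagonal entry equals $E_{\det}$.

**Lemma 1.** *If $f_y$ is a function of $T^n$, then*
$$\chi^2(P_{S^n|y};P_{S^n})=\|e^{-G_n}(f_y-1)\|_2^2. \tag{3}$$
*Moreover, $g_n(\epsilon,r)=\min\{r,g_n(\epsilon)\}$.*

*Proof.* Here $B_T$ is the orthogonal projection onto functions of $T$, and it commutes with $A$. Since $WW^{\mathsf T}=B_TA^{-1}B_T^*$, the restriction of $A$ to these functions is $e^{-2G}$. Now (1) gives (3).

Replacing $P_{Y|X^n}$ by $P_{Y|T^n}$ replaces each $f_y$ by its projection. This preserves $I(T^n;Y)$, does not increase (1), and makes $I(X^n;Y)=I(T^n;Y)$. Erasing $Y$ with a suitable probability then reduces this common value to any smaller one, while preserving parity. Conversely, the utility is at most $r$ by data processing. ∎

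Thus every fixed rate $r$ is eventually converted fully into utility when $E<E^*$.

Counting dimensions cannot pass $E_{\det}$, because above that level the space $V$ contains almost all dimensions. To go further we use products of subsets of $\mathcal T$.

Call a nonempty proper subset $B\subset\mathcal T$ *regular* if $G1_B$ is constant on $B$, and define
$$E(B)=\frac{1_B^{\mathsf T}G1_B}{|B|},\qquad a_B(\tau)=\|e^{i\tau G}1_B\|_\infty .$$
The function $a_B$ is even because $G$ is real. Every singleton is regular, with value $E_{\det}$. All singletons have the same function $a_B$, which we call $a_0$, and $a_0\le1$ by unitarity.

Fix a regular set $B$ and $\gamma\in[0,1]$ such that
$$a_B(\tau)^\gamma\,a_0(\tau)^{1-\gamma}\le1\qquad\text{for all real }\tau. \tag{4}$$
Let $m=\lfloor\gamma n\rfloor$, fix $t_0\in\mathcal T$ and $\delta>0$, and set
$$\varphi=1_B^{\otimes m}\otimes1_{\{t_0\}}^{\otimes(n-m)},\qquad \bar E=\gamma E(B)+(1-\gamma)E_{\det},\qquad \lambda=\bar E-\delta.$$
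With $Z$ standard normal, define the smooth high-pass filter
$$F(s)=P\big(n\lambda+\sqrt{\delta n}\,Z\le s\big).$$
The next lemma shows that this filter barely changes $\varphi$, even in the supremum norm. That is what will keep our posteriors nonnegative.

**Lemma 2.** *There is $c>0$ such that, for all large $n$, the function $\eta=\varphi-F(G_n)\varphi$ satisfies*
$$\|\eta\|_2\le e^{-cn}\|\varphi\|_2,\qquad \|\eta\|_\infty\le e^{-cn}.$$

*Proof.* Let $C$ stand for either $B$ or $\{t_0\}$, and let $\theta>0$. We have
$$1-F(s)\le e^{\theta(n\lambda-s)+\delta n\theta^2/2},\qquad \|e^{-\theta G}1_C\|_2=e^{-\theta E(C)+O(\theta^2)}\|1_C\|_2 .$$
Therefore $\|\eta\|_2\le e^{-\theta\delta n+O(\theta^2n)+O(1)}\|\varphi\|_2$. A small $\theta$ gives the first bound.

For the second, write $z=\theta+i\tau$. Laplace inversion of $1-F$ gives
$$\eta=\frac1{2\pi}\int_{\mathbb R}\frac{e^{zn\lambda+\delta nz^2/2}}{z}\;e^{-zG_n}\varphi\;d\tau. \tag{5}$$
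The scalar factor has modulus at most $\theta^{-1}e^{\theta n\lambda+\delta n(\theta^2-\tau^2)/2}$. Also, (4) and $a_0\le1$ imply $a_B^m\,a_0^{n-m}\le1$. We split the integral into two ranges.

*Small $\tau$.* For $t\in C$, regularity gives $(e^{-zG}1_C)(t)=1-zE(C)+O(|z|^2)$. The logarithmic derivative of this entry is therefore $-E(C)+O(|z|)$. For $t\notin C$ the entry is $O(|z|)$, so for small $z$ the supremum is attained in $C$.

Integrating the logarithmic derivative from $i\tau$ to $z$, we find $\tau_0\in(0,\frac12]$ such that
$$\|e^{-zG}1_C\|_\infty\le a_C(\tau)\,e^{-\theta E(C)+\theta\delta/4}\qquad\text{whenever }\theta,|\tau|\le\tau_0 .$$
In this range the integrand of (5) has supremum norm
$$O\big(\theta^{-1}e^{-\theta\delta n/2}\,e^{-\delta n\tau^2/2}\big).$$

*Large $\tau$.* For every $\tau$ we have $\|e^{-zG}1_C\|_\infty\le e^{\theta\|G\|_{\infty\to\infty}}a_C(\tau)$. So for $\theta\le\tau_0$ the integrand is at most $\theta^{-1}e^{C_1\theta n-\delta n\tau^2/2}$, where $C_1$ does not depend on $\theta$. Choose $\theta\le\tau_0$ with $C_1\theta\le\delta\tau_0^2/8$. For $|\tau|>\tau_0$ the integrand is then at most
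$$\theta^{-1}e^{-\delta n\tau_0^2/8}\,e^{-\delta n\tau^2/4}.$$

Both ranges contribute exponentially small amounts to (5). ∎

**Theorem 3.** *If $B$ is regular and (4) holds, then $E^*\ge\gamma E(B)+(1-\gamma)E_{\det}$.*

*Proof.* Let $p=\mathbb E\varphi=\|\varphi\|_2^2$, so that $p\le(1-1/d)^n$. Fix $R$ with
$$0<R\le\min\{c/2,\ \delta,\ -\log(1-1/d)\}.$$
Put $K=\lceil e^{-nR}/p\rceil$ and $\mu=Kp$. Then $e^{-nR}\le\mu\le2e^{-nR}$.

Draw $u_1,\dots,u_K$ independently and uniformly from $\Gamma^n$, and define
$$\Phi=\sum_{k=1}^K\varphi\circ u_k,\qquad \Delta=(I-F(G_n))(\Phi-\mu)=\sum_{k=1}^K\big(\eta\circ u_k-\mathbb E\eta\big).$$
The last equality holds because $\Gamma^n$ commutes with $G_n$. Every realization of $\Phi$ has mean $\mu$.

At a fixed $t^n$, the points $u_kt^n$ are independent and uniform. By Lemma 2, $\Delta(t^n)$ is a sum of independent centered terms, each bounded by $2e^{-cn}$, with total variance at most $\mu e^{-2cn}$. Bernstein's inequality and a union bound give
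$$P(\|\Delta\|_\infty>\mu)\le2d^n\exp(-\mu e^{cn}/4)\to0 .$$
The expectation of $\|\Phi-\mu\|_2^2$ is $Kp(1-p)\le\mu$. Hence, for large $n$, some realization has both $\|\Delta\|_\infty\le\mu$ and $\|\Phi-\mu\|_2^2\le2\mu$. Fix it, and put
$$f=1+\frac{F(G_n)(\Phi-\mu)}{2\mu}=\frac{\Phi+\mu-\Delta}{2\mu}\ \ge\ \frac{\Phi}{2\mu}\ \ge\ 0 .$$
This function has mean one.

Since $F(s)\le e^{s-n\lambda+\delta n/2}$, we have
$$\|e^{-G_n}(f-1)\|_2\le\frac{e^{-n\lambda+\delta n/2}}{\sqrt{2\mu}}\le e^{-n(\bar E-2\delta)}. \tag{6}$$
The function $\Phi$ is integer-valued. So on its support $f\ge1/(2\mu)$, and this set carries at least half of the mass of $f$. For large $n$ it follows that
$$\mathbb E[f\log f]\ge\tfrac12\log\tfrac1{2\mu}-\tfrac1e=\tfrac12nR-O(1).$$

Let $Y$ take values in $\Gamma^n$, with $P(y|x^n)=f(yt^n)/|\Gamma|^n$, where $t^n$ is the task sequence determined by $x^n$. By transitivity this is a channel, and its densities are $f_y=f\circ y$. By (3) and (6), every $y$ satisfies the parity constraint with exponent $\bar E-2\delta$. The utility is $\mathbb E[f\log f]$, which is linear in $n$. Since $\delta>0$ was arbitrary, the theorem follows. ∎

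Condition (4) can always be met by using $B$ on a small enough fraction of the records.

**Lemma 3.** *For every nonempty $B$ there is $\gamma>0$ for which (4) holds.*

*Proof.* Let $\mathbb T$ be the torus of matrices $e^{iJ}$, where $J$ is a real linear combination of the spectral projections of $G$. It contains every $e^{i\tau G}$, and its elements commute with $\Gamma$. For $U\in\mathbb T$, put
$$a(U)=\|U1_B\|_\infty,\qquad b(U)=\max_{t,t'}|U_{tt'}|\le1 .$$
By transitivity, every column of $U$ has supremum norm $b(U)$. It suffices to prove $\log a\le-C\log b$ on $\mathbb T$ for some constant $C$, since we can then take $\gamma=1/(1+C)$. By compactness, we may work near a fixed $U_0\in\mathbb T$.

If $b(U_0)<1$, the claim follows from continuity. If $b(U_0)=1$, then $U_0$ is a permutation matrix times a diagonal unitary matrix. Left multiplication by $U_0$ then preserves $a$ and $b$, so it suffices to work near the identity.

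There $U=e^{iJ}$, with $J$ small, real and symmetric. The diagonal of $J$ is constant, and after removing a scalar phase we may assume it is zero. The diagonal of $J^2$ is also constant, equal to $\|J\|_F^2/d$. Hence
$$b(U)=1-\frac{\|J\|_F^2}{2d}+O(\|J\|_F^3).$$
On the other hand, $U1_B=1_B+iJ1_B+O(\|J\|_F^2)$, and the first-order term is purely imaginary. So $a(U)\le1+O(\|J\|_F^2)$, which proves the claim. ∎

Call a partition of $\mathcal T$ into at least two cells *equitable* if $G$ preserves the space of functions that are constant on its cells. For example, the orbits of an intransitive subgroup of $\Gamma$ form an equitable partition.

**Theorem 4.** *For every symmetric source:*

- *(a) If $G$ has no positive off-diagonal entry, then $E^*=E_+=E_{\det}$.*
- *(b) If $G$ has a positive off-diagonal entry, then $E^*>E_{\det}$.*
- *(c) If the maximum defining $E_+$ is attained at $1_B$, where $B$ is a smallest cell of an equitable partition, then $E^*=E_+$.*

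*In cases (a) and (c), $g_n(e^{-nE})$ grows linearly in $n$ for $0\le E<E^*$, and is bounded uniformly in $n$ for $E>E^*$.*

*Proof.* For (c), note that $B$ is regular. The vector $e^{i\tau G}1_B$ has squared Euclidean norm $|B|$, and it is constant on cells of size at least $|B|$. Hence $a_B\le1$. Theorem 3 with $\gamma=1$ gives $E^*\ge E(B)=E_+$, and Theorem 1 gives the reverse inequality.

For (a), every $v\ge0$ satisfies
$$v^{\mathsf T}Gv\le\sum_tG_{tt}v_t^2=E_{\det}|v|^2,$$
with equality at singletons. Apply (c) to the partition into singletons.

For (b), suppose $G_{tt'}>0$ with $t\ne t'$, and let $B=\{t,t'\}$. The matrix $G$ is positive semidefinite, since $e^{-2G}$ is a restriction of $A\preceq I$, and its rows sum to zero. So $d\ge3$, and $B$ is proper. It is regular, with $E(B)=E_{\det}+G_{tt'}$. Lemma 3 and Theorem 3 give $E^*\ge E_{\det}+\gamma G_{tt'}$ for some $\gamma>0$.

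The final statement follows from the definition of $E^*$ and Theorem 1. ∎

**Remark 2.** The matrix $e^{-2G}$ is the transition matrix of $T\to S\to T'$, where $T'$ is drawn from $P_{T|S}$. The condition in (a) says that $-G$ is a Markov generator. So the determinant formula holds exactly when this round trip embeds in a reversible continuous-time Markov chain.

Finally, we show that (2) can also be sharp near the threshold. Let $T=X$ be uniform on $\mathbb F_q$, and let $S=X+N$ with independent noise $N$ of full support. Fix a nontrivial additive character $\omega$. The functions $x\mapsto\omega(ax)$ are eigenvectors of $G$, with eigenvalues
$$h(a)=-\log|\mathbb E\,\omega(aN)|.$$
Here $h(0)=0$ and $h_{\min}=\min_{a\ne0}h(a)>0$.

If $c_1,\dots,c_n$ span $\mathbb F_q^k$, the linear representation $Y=\sum_iX_ic_i$ has utility $k\log q$. Expanding its densities in characters and using (3) gives
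$$\chi^2(P_{S^n|y};P_{S^n})=\sum_{0\ne a\in\mathbb F_q^k}\exp\Big(-2\sum_{i=1}^nh(a\cdot c_i)\Big). \tag{7}$$

**Proposition 1.** *Suppose this source satisfies condition (a). Then, uniformly in $n\ge2$ and $E^*\le E\le E^*+1$,*
$$g_n(e^{-nE})=-\log\Big(E-E^*+\frac{\log n}{n}\Big)+O(1).$$
*In particular, the utility at the threshold is $\log n-\log\log n+O(1)$.*

*Proof.* Put $\xi=E-E^*+(\log n)/n$, so that $\xi\le2$. Inequality (2) reads
$$\chi\big(\log\chi+2n(E-E^*)\big)\le2nE^*.$$
If $\chi\ge\sqrt n$, this gives $\chi\xi\le4E^*$. If $1\le\chi<\sqrt n$, it gives $\chi\xi\le E^*+1$. Hence $1+\chi=O(1/\xi)$ in all cases, which proves the upper bound.

For the lower bound we use the Solomon–Stiffler construction [15]. Let $c_0\in(0,\frac12)$ be a small constant, and let $k$ be the largest integer with $q^k\le c_0/\xi$. If $k<1$ there is nothing to prove. Otherwise take $\ell=\lceil n/q^k\rceil$ copies of $\mathbb F_q^k$ as columns. Then $\ell\ge n\xi/c_0$ and $k\log q\le\log n$, so $\ell/k$ is large when $c_0$ is small.

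The excess $\ell q^k-n$ is a sum of at most $qk$ powers of $q$, each smaller than $q^k$. Delete subspaces of these sizes from distinct copies, leaving $n$ columns. For $a\ne0$, a subspace $U$ contributes either $|U|E^*$ or $0$ to $\sum_ih(a\cdot c_i)$, and a full copy contributes $q^kE^*$. So the remaining sum is at least $nE^*$.

At least $\ell/2$ zero columns remain. By the Gilbert–Varshamov bound, we may replace them by the columns of a generator matrix of dimension $k$ and minimum distance at least $\ell/8$. For small $c_0$, (7) is then at most
$$q^ke^{-2nE^*-h_{\min}\ell/4}\le e^{-2nE}.$$
The utility is $k\log q=-\log\xi-O(1)$. ∎

**Remark 3.** Linear representations over $\mathbb F_q$ cannot pass $E_{\det}$. The mean of $\sum_ih(a\cdot c_i)$ over all $a$ is at most $nE_{\det}$, so (7) forces $E\le E_{\det}/(1-q^{-k})$. Over $\mathbb F_5$,
$$G_{02}=\tfrac25\big(h(1)\cos\tfrac{4\pi}5+h(2)\cos\tfrac{2\pi}5\big),$$
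which is positive when $h(2)>\frac{3+\sqrt5}2\,h(1)$. For such sources, Theorem 4(b) shows that linear representations have a strictly suboptimal exponent.

## IV. Numerical Examples

**Example 1.** The example of [1] has $P_X=[\frac14,\frac34]^{\mathsf T}$, $P_T=[0.3625,0.6375]^{\mathsf T}$ and $\sigma_{\max}=3.2034$. The columns of $P_{T|X}$ are $[\frac14,\frac34]^{\mathsf T}$ and $[\frac25,\frac35]^{\mathsf T}$.

Since $T$ is binary, the Rayleigh quotient of $G$ at $[\sqrt{P_T}]^{-1}Q$ is $\frac{\chi}{1+\chi}\log\sigma_{\max}$, where $\chi=\chi^2(Q;P_T)$. Its maximum over $\mathcal C$ is at the first column, where $\chi\approx0.0548$. Thus
$$E^*\le E_+\approx0.060,\qquad\text{whereas}\qquad\log\sigma_{\max}\approx1.164 .$$
At $\epsilon=e^{-0.2n}$, the utility never exceeds one bit, although the local expression grows like $e^{1.93n}$.

**Example 2.** Let $T=X$ be uniform on $d$ symbols. Let $S=X$ with probability $\rho\in(0,1)$, and let $S$ be independent and uniform otherwise. The off-diagonal entries of $G$ all equal $\frac1d\log\rho<0$. So, for every $d$,
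$$E^*=\Big(1-\frac1d\Big)\log\frac1\rho .$$

**Example 3.** Let $T=X$ be uniform on the vertices of the Petersen graph. Its adjacency matrix $D$ has eigenvalues $3$, $1$ and $-2$. Let $\Pi_1$ and $\Pi_2$ project onto the last two eigenspaces, and set
$$G=h_1\Pi_1+h_2\Pi_2,\qquad P_{S|X}=e^{-G}.$$
This is a channel whenever $h_1,h_2\ge1$. The entries of $G$ on the diagonal, on edges and on non-edges are, respectively,
$$E_{\det}=\frac{h_1}2+\frac{2h_2}5,\qquad \alpha=\frac{5h_1-8h_2}{30},\qquad \alpha'=\frac{2h_2-5h_1}{30}.$$
Note that $\alpha+\alpha'<0$. For a unit vector $v\ge0$, put $x=v^{\mathsf T}Dv\ge0$ and $x'=(\sum_tv_t)^2-1-x\ge0$. Then
$$v^{\mathsf T}Gv=E_{\det}+\alpha x+\alpha'x'.$$

The least eigenvalue of $D$ gives $x\ge-2+\frac12(\sum_tv_t)^2$, that is, $x'\le x+3$. The graph has no triangles, so the Motzkin–Straus inequality [16] gives $x\le\frac12(\sum_tv_t)^2$, that is, $x\le x'+1$. There are three cases.

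- If $\alpha,\alpha'\le0$, a singleton is optimal.
- If $\alpha'>0$, then $E_+=E_{\det}+3\alpha'$. This is attained at an independent set of size four, whose stabilizer has orbits of sizes $4,6$.
- If $\alpha>0$, then $E_+=E_{\det}+\alpha$. This is attained at an edge, whose stabilizer has orbits of sizes $2,4,4$.

Theorem 4 applies in each case, and gives
$$E^*=\max\Big\{\frac{h_1}2+\frac{2h_2}5,\ \ \frac{3h_2}5,\ \ \frac{2h_1}3+\frac{2h_2}{15}\Big\}.$$

| $(h_1,h_2)$ | $E_{\det}$ | $E^*$ | $\log\sigma_{\max}$ |
|---|---|---|---|
| $(1,2)$ | $1.3$ | $1.3$ | $2$ |
| $(1,5)$ | $2.5$ | $3$ | $5$ |
| $(4,1)$ | $2.4$ | $2.8$ | $4$ |

## V. Conclusion

For many records, the point-wise parity budget can shrink exponentially while the utility remains linear in $n$. The limit comes from the nonnegativity of the posteriors and is governed by $\log(WW^{\mathsf T})$. For symmetric sources, the critical exponent is a normalized log-determinant exactly when this matrix has no positive off-diagonal entry.

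Our bounds need not meet for noisy tasks or for sources without symmetry. We also do not know whether $E^*=E_+$ for every symmetric source. The sources on $\mathbb F_5$ in Remark 3 are a concrete open case.
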